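\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assu}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cC}{\mathcal C}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title{Relative signs of the singular vectors of sample covariance matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

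\begin{document}
\maketitle

\begin{abstract}
Let $Y=\Sigma^{1/2}X$, where $X$ is an $M\times N$ matrix of i.i.d.\ centered real entries with all moments finite, $M$ is comparable to $N$, and $\Sigma$ is diagonal with spectrum bounded away from $0$ and $\infty$. The singular values and the rank one projections on the left and right singular vectors determine $Y$ up to $M\wedge N$ signs. For Gaussian entries these signs are independent fair coins. We prove that for every other fixed entry distribution they can all be recovered, up to a common sign and with probability tending to one, provided that $\Sigma$ is known and the deformed Marchenko--Pastur law is regular with no hard edge. Among the $2^{M\wedge N}$ candidates, $\pm X$ are those whose entries are farthest from Gaussian. The entries need not have a density. The main step, which needs no regularity, is a central limit theorem valid simultaneously for all contractions $R$ commuting with $Y^*Y$: in most rows of $XR$, the entries are distributed like a multiple of an original entry plus an independent Gaussian.
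\end{abstract}

\section{Introduction}

Two square matrices are routinely formed from an $M\times N$ data matrix $Y$. The covariance matrix $YY^*$ of the variables is the input of principal component analysis, and the Gram matrix $Y^*Y$ of the observations is the input of multidimensional scaling. Their eigenvectors are the left and right singular vectors $\xi_k$ and $\zeta_k$ of $Y$.

When $M$ and $N$ are large and comparable, the distribution of these vectors is known to depend very little on that of the data. For Wigner matrices, comparison theorems were proved by Knowles and Yin \cite{KY} and by Tao and Vu \cite{TV}, and asymptotic normality by Bourgade and Yau \cite{BY}. Quantitative estimates and the law of the largest entry were obtained recently in \cite{BL,Osm}. For sample covariance matrices with a general population, Ding \cite{Ding} showed that boundedly many of the quantities
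\begin{equation}\label{obs}
\lambda_k,\qquad \xi_k(i)\xi_k(j),\qquad \zeta_k(\mu)\zeta_k(\nu)
\end{equation}
have, after rescaling, the same joint behaviour as for Gaussian data. Here $\lambda_k$ is the squared singular value, and two moments must match at the edges, four in the bulk. See \cite{DLY} for later results.

The mixed products $\xi_k(i)\zeta_k(\mu)$ are missing from the list \eqref{obs}. Even if all the quantities in the list are known, the orientation of $\zeta_k$ relative to $\xi_k$ is left open for each $k$. In this paper we ask whether these $M\wedge N$ signs are really lost. For Gaussian data they are, and universality might suggest the same answer in general. We prove that, for a regular spectrum, the Gaussian law is the only one for which they are lost.

A discrete form of the question occurs in the study of two-mode networks. Everett and Borgatti \cite{EB} argued that little is lost when a $(0,1)$ matrix $A$ is replaced by the pair $AA^*$, $A^*A$. Kirkland \cite{Kir} and Kim and Kirkland \cite{KK} studied distinct matrices with the same pair, called Gram mates. It is shown in \cite{Kir} that two independent random matrices are unlikely to be Gram mates, which does not decide whether a random matrix has a mate. Our dichotomy also recalls the identifiability theorem of independent component analysis \cite{Com}, from which we borrow the idea of maximizing non-Gaussianity.

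\paragraph{1.1. The model.}
We fix a small constant $\tau>0$ and work under the following assumption.

\begin{assu}\label{A1}
The $M\times N$ matrix $X$ has entries $N^{-1/2}q_{i\mu}$. The $q_{i\mu}$ are independent copies of a real random variable $q$, not depending on $N$, with mean zero, variance one and all moments finite. We have $\tau\le N/M\le\tau^{-1}$, and $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_M)$ is deterministic with $\tau\le\sigma_i\le\tau^{-1}$.
\end{assu}

Put $K=M\wedge N$ and
\[
Y=\Sigma^{1/2}X=\sum_{k=1}^K s_k\xi_k\zeta_k^*,\qquad s_k=\sqrt{\lambda_k},\qquad W=Y^*Y .
\]
The model $TX$ of \cite{Ding}, with $T^*T$ diagonal, differs from this one by a deterministic rotation on the left. For $S\subset\{1,\dots,K\}$ let
\begin{equation}\label{flip}
\Pi_S=\sum_{k\in S}\zeta_k\zeta_k^*,\qquad X^S=X(1-2\Pi_S).
\end{equation}
Thus $\Sigma^{1/2}X^S$ is obtained from $Y$ by reversing the terms with $k\in S$, and $X^{S^c}=-X^S$. The matrix $\Sigma$ and the quantities \eqref{obs} determine the family $\{X^S\}$, but not which of its members is $X$.

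\paragraph{1.2. Deformed Marchenko--Pastur law.}
For $z\in\mathbb C_+$ let $m(z)\in\mathbb C_+$ be the solution of
\[
\frac1m=-z+\frac1N\sum_{i=1}^M\frac{\sigma_i}{1+m\sigma_i}.
\]
It is the Stieltjes transform of a probability measure $\varrho$, the deterministic approximation to the spectral distribution of $W$. On $(0,\infty)$ the support of $\varrho$ consists of intervals $[a_{2l},a_{2l-1}]$, $1\le l\le p$; see \cite[Section 2.2]{KY1}. For the recovery of signs we use the regularity condition of \cite{KY1,Ding}.

\begin{assu}\label{A2}
For all $l\ne l'$ and all $i$ we have $a_l\ge\tau$, $|a_l-a_{l'}|\ge\tau$ and $|m(a_l)+\sigma_i^{-1}|\ge\tau$. For each $\tau'>0$, the density of $\varrho$ on the intervals $[a_{2l}+\tau',a_{2l-1}-\tau']$ is bounded below by a positive constant depending only on $\tau$ and $\tau'$.
\end{assu}

For example, this holds when $\Sigma=I$ and $M/N$ stays away from $1$.

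\paragraph{1.3. Main results.}
We measure how far the entries of an $M\times N$ matrix $A$ are from Gaussian by
\begin{equation}\label{contrast}
\cC(A)=\int_0^1|\varphi_A(\omega)|^2\,\frac{d\omega}{\omega},\qquad
\varphi_A(\omega)=\frac1{MN}\sum_{i,\mu}e^{\ii\omega\sqrt N A_{i\mu}}-e^{-\omega^2/2}.
\end{equation}
Note that $\cC(-A)=\cC(A)$, and that $\cC$ does not involve the law of $q$.

\begin{thm}[Recovery of all signs]\label{thm:signs}
Suppose that Assumptions \ref{A1} and \ref{A2} hold and that $q$ is not Gaussian. Then, with probability tending to one, for every choice of the singular value decomposition,
\[
\cC(X^S)<\cC(X)\qquad\text{for all } S\text{ with } 0<|S|<K .
\]
\end{thm}

If $q$ is Gaussian, the maps $X\mapsto X^S$ preserve the law of $X$, so no procedure based on \eqref{obs} finds $\pm X$ with probability above $2^{1-K}$. One non-Gaussian moment, of whatever order, therefore changes the best success probability from $2^{1-K}$ to $1-o(1)$.

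When the $s_k$ are positive and distinct, the matrices with the same two Gram matrices as $Y$ are exactly the $\Sigma^{1/2}X^S$. The $s_k$ are almost surely distinct if $q$ has no atoms. If $N\le M$ or $\Sigma=I$, they are distinct with probability tending to one for every $q$, by \cite[Corollary 1.4]{CLOS}. This gives the following statement.

\begin{cor}[Reconstruction from the two Gram matrices]\label{cor:gram}
In the setting of Theorem \ref{thm:signs}, suppose that $q$ has no atoms, or $N\le M$, or $\Sigma=I$. Then, with probability tending to one, $\pm Y$ are the only maximizers of $\cC(\Sigma^{-1/2}Y')$ subject to $Y'Y'^*=YY^*$ and $Y'^*Y'=Y^*Y$.
\end{cor}

\begin{rem}\label{rem:hard}
The exclusion of a hard edge is necessary. Let $M=N$ and $\Sigma=I$, and let $q$ have a density $e^{-V}$ with $V''$ bounded. Reversing the term of the smallest singular value $s_N$ is an involution that preserves Lebesgue measure and both Gram matrices. By Taylor's formula it changes the log-density of $X$ by at most $CNs_N\|N^{-1/2}(V'(q_{i\mu}))\|+CNs_N^2$. This quantity is tight, since $\E V'(q)=0$ and $Ns_N$ is tight \cite{TV2}. No procedure is correct at both $X$ and its image, so every procedure fails with probability bounded away from zero.
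\end{rem}

To compare $X$ with exponentially many competitors, we need to understand all superpositions of the matrices $\xi_k\zeta_k^*$ at once. Let $g$ be a standard Gaussian variable independent of $q$, and let $\mathsf W_1$ be the Wasserstein distance. For $x,y\in\R^N$ put
\[
d(x,y)=\mathsf W_1\Big(\frac1N\sum_{\mu}\delta_{\sqrt N y(\mu)},\ \operatorname{Law}(\rho q+\upsilon g)\Big),
\qquad \rho=\langle x,y\rangle,\quad \upsilon=|y-\rho x| .
\]
For an $M\times N$ matrix $F$ put $\cD(X,F)=M^{-1}\sum_i d(x_i,f_i)$, where $x_i$ and $f_i$ are the rows of $X$ and $F$. We write $\|A\|_2^2=N^{-1}\Tr AA^*$.

\begin{thm}[Central limit theorem for all superpositions]\label{thm:clt}
Suppose that Assumption \ref{A1} holds, and let $\epsilon_N\to0$. Then
\[
\sup\big\{\cD(X,XR):\ R\in\R^{N\times N},\ \|R\|\le1,\ \|RW-WR\|_2\le\epsilon_N\big\}\longrightarrow0
\]
in probability.
\end{thm}

In particular, the theorem covers $\Sigma^{-1/2}\sum_k c_ks_k\xi_k\zeta_k^*$ for all coefficients $c_k\in[-1,1]$, even if they are chosen after seeing $X$. The only non-Gaussian part of such a matrix, in most rows, is its component along the corresponding row of $X$.

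\begin{rem}
For a fixed smooth function of a Wigner matrix, limit laws of the form $\rho q+\upsilon g$ go back to Pizzo, Renfrew and Soshnikov \cite{PRS}. The new feature of Theorem \ref{thm:clt} is the supremum. The universality results quoted above do not give it, since they lack the exponentially small error probabilities that a union bound would require. The closest statement we know is the theorem of Backhausz and Szegedy \cite{BSz} that the almost eigenvectors of a random regular graph have Gaussian entries. For invariant ensembles, the small entropy of approximate commutants has been combined with concentration of measure in free probability \cite{HJNS,JK}. We use that idea in Section \ref{sec:gd}. Most of our work goes into removing the invariance, for entries that may be discrete.
\end{rem}

\paragraph{1.4. Applications to statistics.}
Corollary \ref{cor:gram} shows that, under its assumptions, releasing both the covariance matrix and the Gram matrix of non-Gaussian data discloses the data up to one sign. This is a statement about information. The maximization runs over $2^K$ candidates, and we do not provide an efficient algorithm.

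As a special case, let $A$ have i.i.d.\ Bernoulli entries with a fixed parameter in $(0,1)$, and let $M/N$ stay away from $0$, $1$ and $\infty$. A Gram mate of $A$ has the same row and column sums as $A$. After standardization it therefore has the same two Gram matrices and the same value of $\cC$. By Corollary \ref{cor:gram} its standardization must be $-X$, which would force all row sums of $X$ to vanish. So $A$ has no Gram mate with probability tending to one.

\medskip
The remaining sections are arranged as follows. Section \ref{sec:tools} collects the tools. Theorem \ref{thm:clt} is proved in Section \ref{sec:clt}, with the comparison argument in Section \ref{sec:comp}. Theorem \ref{thm:signs} is proved in Section \ref{sec:signs}. The appendix contains a normal approximation used in the comparison.

\medskip
\noindent\textbf{Conventions.} The letters $C$ and $c$ denote positive constants independent of $N$. An event holds \emph{with high probability} (w.h.p.) if its probability tends to one. All small parameters are fixed before $N\to\infty$. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_{\HS}$ for the Hilbert--Schmidt norm, $\tr=N^{-1}\Tr$, and $e=(i,\mu)$ for a position in the matrix. A \emph{Gaussian matrix} has i.i.d.\ $\mathcal N(0,1/N)$ entries. A \emph{dyadic number} is a power of $2$.

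\section{Notations and tools}\label{sec:tools}

For an $M\times N$ matrix $A$ let
\[
\mathcal H(A)=\begin{pmatrix}0&\Sigma^{1/2}A\\A^*\Sigma^{1/2}&0\end{pmatrix},
\qquad H=\mathcal H(X),\qquad G(z)=(H-z)^{-1}.
\]
The diagonal blocks of $G(z)$ are $z(YY^*-z^2)^{-1}$ and $z(W-z^2)^{-1}$. For $I\subset(0,\infty)$ put $P_I=\sum_{s_k\in I}\xi_k\xi_k^*$ and $Q_I=\sum_{s_k\in I}\zeta_k\zeta_k^*$, so that $\mathbf 1_{I\cup-I}(H)=P_I\oplus Q_I$.

It suffices to prove the theorems along subsequences. We therefore assume that $M/N$ and $M^{-1}\sum_i\delta_{\sigma_i}$ converge. Then $m$ converges to a limit $m_\infty$.

We use the standard bounds on the norm of a matrix with i.i.d.\ centered entries $N^{-1/2}\phi_e$ having all moments (see \cite{BS}). The norm is at most $C(\E\phi_e^2)^{1/2}$ w.h.p., and its moments are bounded in terms of those of $\phi_e$. The next lemma is the global law of \cite[Theorem 1.1]{HLNV}, together with \cite[Theorem 1.1]{SC}.

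\begin{lem}\label{lem:global}
Suppose that Assumption \ref{A1} holds.

(i) For fixed $z\in\mathbb C_+$, uniformly in deterministic unit vectors $u,v$, both
\[
\langle u,((W-z)^{-1}-m(z))v\rangle\quad\text{and}\quad
\langle u,((YY^*-z)^{-1}+z^{-1}(1+m(z)\Sigma)^{-1})v\rangle
\]
are $O(N^{-1/2})$ in every $L^p$.

(ii) The function $m_\infty$ extends continuously to $\mathbb C_+\cup(0,\infty)$.
\end{lem}

Consequently $N^{-1}\sum_k\delta_{s_k}$ converges in probability to a compactly supported measure $\pi$. On $(0,\infty)$ it has the continuous density $\pi'(s)$, a constant multiple of $s\im m_\infty(s^2)$. Moreover, by (i) and a union bound,
\begin{equation}\label{entry}
\max_{\mu,\nu}\big|f(W)_{\mu\nu}-c_f\delta_{\mu\nu}\big|\to0\quad\text{in probability}.
\end{equation}
Here $f$ is continuous, or is the indicator of a compact interval in $(0,\infty)$, and $c_f$ is the integral of $f$ against the limit of $\varrho$.

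Under regularity we need three further facts, which are contained in \cite[Theorems 3.6 and 3.12, Remark 3.13, Lemma 4.10 and Appendix A]{KY1}.

\begin{lem}\label{lem:reg}
Suppose that Assumptions \ref{A1} and \ref{A2} hold. Then $\min_ks_k\ge c$ w.h.p. For deterministic unit vectors $u,v$, w.h.p.\ $|\langle u,\xi_k\rangle|+|\langle v,\zeta_k\rangle|\le N^{-1/3}$ for all $k$. Finally, $|m(z)|+\max_i|1+m(z)\sigma_i|^{-1}$ is bounded, uniformly in $N$, on every subset of $\mathbb C_+$ that is bounded and bounded away from $0$.
\end{lem}

The last tool is a qualitative relative of the equipartition principle of \cite{BES}.

\begin{lem}\label{lem:eth}
Suppose that Assumption \ref{A1} holds. Let $(q_e,\phi_e)$ be independent copies of a pair $(q,\phi)$, where $\phi$ is real, has all moments, and satisfies $\E\phi=\E q\phi=0$. Put $\Phi=N^{-1/2}(\phi_e)$ and fix $c>0$. Then $\sup_\zeta|\langle\Phi\zeta,X\zeta\rangle|\to0$ in probability, where $\zeta$ ranges over the unit eigenvectors of $W$ with eigenvalue at least $c^2$.
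\end{lem}

\begin{proof}
Let $B=\mathcal H(\Sigma^{-1}\Phi)$. If $W\zeta=s^2\zeta$, then $u=(Y\zeta/s,\zeta)/\sqrt2$ is a unit eigenvector of $H$ with eigenvalue $s$, and $\langle\Phi\zeta,X\zeta\rangle=s\langle u,Bu\rangle$. If $\langle u,Bu\rangle\ge\delta$, then for any $A>0$ the top eigenvalue of $B-A^2(H-s)^2$ lies in $[\delta,\|B\|]$. By Schur's formula, the matrix
\[
\mathcal L(s,\theta)=\begin{pmatrix}B-\theta&A(H-s)\\A(H-s)&1\end{pmatrix}
\]
is then singular at some point of $[c,C]\times[\delta,C]$. We show that w.h.p.\ this does not happen, for a suitable $A$. The same argument applies to $-\Phi$.

Fix $(s,\theta)$, and suppose first that $(q,\phi)$ is jointly Gaussian. Then $B$ is independent of $H$. For $\eta<c/2$ the projection $\Pi=\mathbf 1_{[s-\eta,s+\eta]}(H)$ has rank at most $C\eta N$ w.h.p., so $\|\Pi B\Pi\|\le C\sqrt\eta$ w.h.p. For a unit vector $w$ with $r=|(1-\Pi)w|$ we get
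\[
\langle w,(B-A^2(H-s)^2)w\rangle\le C\sqrt\eta+3\|B\|r-A^2\eta^2r^2\le C\sqrt\eta+C(A\eta)^{-2}.
\]
This is at most $\delta/2$ if $\eta$ is small and then $A$ is large. Hence $\|\mathcal L^{-1}\|\le C'$ w.h.p., with $C'$ independent of $(s,\theta)$.

In general, $\mathcal L$ is a deterministic matrix plus a sum of independent centered symmetric matrices $Z_e$. Put
\[
\sigma^2=\Big\|\sum_e\E Z_e^2\Big\|,\qquad \sigma_*^2=\sup_{|v|=|w|=1}\sum_e\E\langle v,Z_ew\rangle^2,\qquad \bar R^2=\E\max_e\|Z_e\|^2 .
\]
Brailovskaya and van Handel \cite[Section 2.2.1]{BvH} prove that, if $\bar R\log^3N\le c\sigma$, the expected Hausdorff distance between the spectra of $\mathcal L$ and of the Gaussian model with the same mean and covariance is at most $C(\sigma_*\sqrt{\log N}+\bar R^{1/6}\sigma^{5/6}\log N)$. Here $\sigma$ is of order one, $\sigma_*=O(N^{-1/2})$ and $\bar R=O(N^{-1/3})$. So $\|\mathcal L^{-1}\|\le2C'$ w.h.p. Since $\mathcal L$ is Lipschitz in $(s,\theta)$, a finite grid completes the proof.
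\end{proof}

\section{Superpositions of singular vectors}\label{sec:clt}

In this section we prove Theorem \ref{thm:clt}. There are two steps. If the entries have a Gaussian component of variance $t$, then rotating singular vectors within spectral intervals much shorter than $t$ costs little entropy, and such rotations make every superposition look Gaussian. For general entries, we construct a matrix with a Gaussian component whose spectral projections are close to those of $X$ on scales much smaller than $t$. Simply adding independent noise would not do, because it mixes the singular vectors on the scale $t$.

On matrices of bounded operator norm, the definition of $\cD$ gives
\begin{equation}\label{lip}
|\cD(X,F)-\cD(X',F')|\le C\big(\|X-X'\|_2+\|F-F'\|_2\big).
\end{equation}
Replacing $q$ by $\hat q$ in the definition changes $\cD$ by at most $C\,\mathsf W_1(q,\hat q)$.

Throughout, $\cJ$ is a finite union of dyadic intervals whose closure lies in $\{s>0:\pi'(s)>0\}$. For a small dyadic $\kappa$, we call $R$ \emph{$\kappa$-adapted} to $X$ if $\|R\|\le1$ and $R=\sum_LQ_LRQ_L$, where $L$ runs over the dyadic intervals of length $\kappa$ in $\cJ$.

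\begin{lem}\label{lem:gd}
Fix $\cJ$ and $\delta>0$. There is a dyadic $c_*<1$ such that the following holds for all sufficiently small dyadic $t$. If Assumption \ref{A1} holds and $q=q_0+\sqrt t\,g$ with $q_0$ independent of $g$, then w.h.p.\ $\cD(X,XR)\le\delta$ for every $R$ that is $c_*t$-adapted to $X$.
\end{lem}

\begin{lem}\label{lem:coupling}
Suppose that Assumption \ref{A1} holds. Fix $\cJ$, $\delta>0$ and a dyadic $c_*<1$. For all sufficiently small dyadic $t$, one can couple $X$ with a matrix $\hat X$ that satisfies Assumption \ref{A1} with an entry variable $\hat q=q_0+\sqrt t\,g$, $q_0$ independent of $g$, so that $\mathsf W_1(q,\hat q)\le2\sqrt t$, $\E\|X-\hat X\|_2\le C\sqrt t$ and
\[
\limsup_{N\to\infty}\E\sum_L\|Q_L(1-\hat Q_L)\|_2^2\le\delta .
\]
Here $L$ runs over the dyadic intervals of length $c_*t$ in $\cJ$, and hats refer to $\hat X$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
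Fix $\delta>0$ and choose $\cJ$ with $\int_{\cJ^c}s^2\,d\pi\le\delta^2$. Then $\|X(1-Q_\cJ)\|_2\le C\delta$ w.h.p. Take $c_*$ from Lemma \ref{lem:gd}. Take $t\le\delta^4$ so small that Lemma \ref{lem:gd} applies, and Lemma \ref{lem:coupling} applies with $\delta^5$ in place of $\delta$. Put $\kappa=c_*t$.

Let $R$ be as in the theorem and let $R_1=\sum_LQ_LRQ_L$. Writing $R$ in an eigenbasis of $W$, we get for every $\beta>0$
\[
\|Q_\cJ R-R_1\|_2^2\le C_\cJ\beta^{-2}\epsilon_N^2+N^{-1}\#\{k:s_k\in\cJ,\ \operatorname{dist}(s_k,\kappa\mathbb Z)\le\beta\}.
\]
With $\beta$ small, it follows that w.h.p.\ $\|XR-XR_1\|_2\le C\delta$ for all such $R$.

The matrix $R_2=\sum_L\hat Q_LQ_LRQ_L\hat Q_L$ is $\kappa$-adapted to $\hat X$. The trace norm of $R_1-R_2$ is at most $2\sum_L\|Q_L\|_{\HS}\|Q_L(1-\hat Q_L)\|_{\HS}$, and its operator norm is at most $2$. Therefore
\[
\|R_1-R_2\|_2^2\le4\Big(\sum_L\|Q_L(1-\hat Q_L)\|_2^2\Big)^{1/2}.
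\]
By Markov's inequality, outside an event of probability $C\delta+o(1)$ we have $\|X-\hat X\|_2\le\delta$ and $\|XR-\hat XR_2\|_2\le C\delta$ for all $R$. Lemma \ref{lem:gd} for $\hat X$ and \eqref{lip} now give $\cD(X,XR)\le C\delta$. The constants $C$ in this proof do not depend on $\delta$ or $\cJ$.
\end{proof}

In the rest of this section, constants may depend on $\cJ$, but not on the lengths of the intervals into which it is divided. On a neighbourhood of $\cJ$ we have $c\le\pi'\le C$ and $\im m_\infty(s^2)\ge c$. In particular $|1+\sigma m_\infty(s^2)|\ge c$ there, for $\tau\le\sigma\le\tau^{-1}$.

\subsection{Entries with a Gaussian component}\label{sec:gd}

We begin with fixed functions of $W$, in the spirit of \cite{PRS}.

\begin{lem}\label{lem:slow}
Suppose that Assumption \ref{A1} holds. Let $f,f'$ be real linear combinations of indicators of compact intervals in $(0,\infty)$, and let $\Gamma'$ be an independent Gaussian matrix. Then $\cD(X,Xf(W)+\Gamma'f'(W))\to0$ in probability.
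\end{lem}

\begin{proof}
By \eqref{lip} and approximation in $L^2$ of the limiting spectral law, we may take $f,f'$ to be real linear combinations of real and imaginary parts of functions $(\cdot-z)^{-1}$, $z\in\mathbb C_+$. It suffices to treat an arbitrary sequence of rows $i=i_N$, and we may assume that $\sigma_i$ converges. Let $x$ and $\gamma$ be the $i$th rows of $X$ and $\Gamma'$, and let $W^{(i)}=W-\sigma_ixx^*$. By the Sherman--Morrison formula and the concentration of $\langle x,(W^{(i)}-z)^{-1}x\rangle$,
\[
(W-z)^{-1}x=\frac{(W^{(i)}-z)^{-1}x}{1+\sigma_im(z)}+o(1),\qquad (W-z)^{-1}\gamma=(W^{(i)}-z)^{-1}\gamma+o(1),
\]
where the errors tend to zero in norm, in probability. So the row under consideration is $y=Ax+A'\gamma+o(1)$, where $A$ and $A'$ are fixed continuous functions of $W^{(i)}$, and hence independent of $(x,\gamma)$.

By \eqref{entry} for $W^{(i)}$, there are constants $a$ and $\upsilon\ge0$ such that all entries of $A-a$ and of $(A-a)^2+A'^2-\upsilon^2$ tend to zero uniformly. Condition on $W^{(i)}$. By Lindeberg's theorem, any two distinct coordinates of $\sqrt N(Ax+A'\gamma)$ converge jointly to independent copies of $aq+\upsilon g$. So the empirical law converges to that of $aq+\upsilon g$. The convergence holds in $\mathsf W_1$, since the second moments are bounded. Finally $\langle x,y\rangle\to a$ and $|y-ax|\to\upsilon$.
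\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gd}]
Write $X=X_0+\sqrt t\,\Gamma$, with $\Gamma$ Gaussian and independent of $X_0$. Let $\theta=c_1t$ and $\kappa=c_2\theta$, where the small dyadic constants $c_1,c_2$ will depend only on $\cJ$ and $\delta$. We will take $c_*=c_1c_2$. Divide $\cJ$ into dyadic intervals $I$ of length $\theta$. W.h.p.\ each contains $n_I$ singular values, with $c\theta N\le n_I\le C\theta N$.

Give the singular pairs uniformly random signs. For $O=(O_I)\in\prod_ISO(n_I)$, let $X^O$ be obtained by applying the same rotation $O_I$ to the frames $(\xi_k)_{s_k\in I}$ and $(\zeta_k)_{s_k\in I}$, keeping the singular values. In the coordinates of the singular value decomposition, Lebesgue measure is the product of a measure on the singular values and the uniform measures on the two frames. So this group action preserves Lebesgue measure. Also
\begin{equation}\label{small}
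\|X^O-X\|\le C\theta .
\end{equation}
The matrices adapted to $X^O$ are the conjugates $R^O$, under the rotation of the right frame, of the matrices $R$ adapted to $X$. Let $\mathcal B$ be the set of matrices for which the conclusion of the lemma fails. Let $b(X)$ be the Haar measure of $\{O:X^O\in\mathcal B\}$.

\smallskip
\emph{Step 1: w.h.p.\ $b(X)\le e^{-\Theta}$, where $\Theta=c_0\theta N^2$ and $c_0=c_0(\cJ,\delta)>0$.}
Fix $X$ and an adapted $R$, and let $O$ be Haar distributed. Let $y$ be the $i$th row of $XR^O$. The vectors $Q_Iy$ are independent, and the law of $Q_Iy$ is invariant under the rotations of $\ran Q_I$ that fix $Q_Ix_i$. Hence
\[
y=\sum_I(\beta_IQ_Ix_i+\beta_I'w_I),
\]
where the coefficients are bounded and, given them, the $w_I$ are independent and uniform on the unit spheres of $\ran Q_I\cap x_i^\perp$. Let $\gamma_i$ be the $i$th row of an independent Gaussian matrix. We can couple $w_I$ with $(N/n_I)^{1/2}Q_I\gamma_i$ up to an error $O(n_I^{-1/2})$ in $L^1$. Thus
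\[
\E_O\,d(x_i,y)\le\E_{\gamma_i}\sup_{\beta,\beta''}d\Big(x_i,\sum_I(\beta_IQ_Ix_i+\beta''_IQ_I\gamma_i)\Big)+o(1),
\]
where the supremum is over a compact set that depends on neither $R$ nor $N$. Applying Lemma \ref{lem:slow} to a finite net of this set, we get $\sup_R\E_O\cD(X,XR^O)\to0$ in probability.

By \eqref{lip}, the function $O\mapsto\cD(X,XR^O)$ is $CN^{-1/2}$-Lipschitz for the Hilbert--Schmidt metric. An $\ell$-Lipschitz function on $\prod_ISO(n_I)$ exceeds its mean by $u$ with probability at most $\exp(-(\min_In_I-2)u^2/24\ell^2)$; see \cite[Theorem 5.17]{Mec}. So, w.h.p., for every adapted $R$,
\[
\mathbb P_O\big(\cD(X,XR^O)>\delta/2\big)\le\exp(-c\delta^2\theta N^2).
\]
The adapted matrices form the unit ball of a space of dimension at most $C\kappa N^2$. They have a $c\delta$-net in operator norm with at most $(C/\delta)^{C\kappa N^2}$ elements. If $c_2$ and $t$ are small, a union bound together with \eqref{lip} and \eqref{small} proves the claim.

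\smallskip
\emph{Step 2: the cost of a rotation.}
Given $X_0$, the matrix $X$ has a density $p(X)\propto\exp(-\frac N{2t}\|X-X_0\|_{\HS}^2)$. Put $\bar p(X)=\E_Op(X^O)$. By Jensen's inequality and \eqref{small},
\begin{equation}\label{cost}
\log\frac{p(X)}{\bar p(X)}\le\E_O\log\frac{p(X)}{p(X^O)}
\le\frac N{\sqrt t}\Tr\Gamma^*\E_O(X^O-X)+\frac{C\theta^2N^2}t .
\end{equation}
If $\bar s_I$ is the average of the singular values in $I$, then
\[
\E_O(X^O-X)=\sum_I\sum_{s_k\in I}\frac{\bar s_I-s_k}{s_k}\,X\zeta_k\zeta_k^* .
\]
The entries of $\Gamma-\sqrt t\,X$ are uncorrelated with those of $X$. By Lemma \ref{lem:eth}, the first term on the right of \eqref{cost} is therefore
\[
N\sum_I\sum_{s_k\in I}(\bar s_I-s_k)\,s_k\langle\xi_k,\Sigma^{-1}\xi_k\rangle+o(N^2).
\]
By Lemma \ref{lem:global}, the measure $N^{-1}\sum_ks_k\langle\xi_k,\Sigma^{-1}\xi_k\rangle\delta_{s_k}$ converges on $\cJ$ to a measure with a uniformly continuous density $w$, which does not depend on $q$ or $t$. Since $\pi'$ is uniformly continuous and bounded below on $\cJ$, the limit of $\bar s_I$ is within $o(\theta)$ of the midpoint of $I$ as $\theta\to0$, uniformly in $I$. Hence the last display, divided by $N^2$, converges to $\sum_I\int_I(\lim\bar s_I-s)w(s)\,ds=o(\theta)$. Choosing $c_1$ small and then $t$ small, we obtain $p(X)\le e^{\Theta/2}\bar p(X)$ w.h.p.

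\smallskip
\emph{Step 3.} The functions $b$ and $\bar p$ are constant on orbits, and $\int\bar p=1$. Averaging over the group gives
\[
\mathbb P\big(X\in\mathcal B,\ b\le e^{-\Theta},\ p\le e^{\Theta/2}\bar p\ \big|\ X_0\big)
\le\int e^{\Theta/2}\,\mathbf 1_{\mathcal B}\mathbf 1_{\{b\le e^{-\Theta}\}}\,\bar p
=\int e^{\Theta/2}\,b\,\mathbf 1_{\{b\le e^{-\Theta}\}}\,\bar p .
\]
The right side is at most $e^{-\theta c_0N^2/2}$. With Steps 1 and 2, this proves the lemma.
\end{proof}

\subsection{The comparison argument}\label{sec:comp}

We will write $X=X_0+Z$, where $Z$ is a noise of variance $t/N$ per entry that is already present in $X$. This noise is far from Gaussian. However, on the scale $t$ the singular vectors respond only to the part of $Z$ that is nearly diagonal in the singular basis of $X_0$, and this part is nearly Gaussian. To prove the latter we use the following lemma, whose proof is in Appendix \ref{app}.

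\begin{lem}\label{lem:W1}
Let $(v_e)$ be finitely many vectors in $\R^D$ with $|v_e|^2\le a$. Let $z_e$ be independent centered compound Poisson variables with jumps in $[-\ell,\ell]$ and variances $t_e\le b$. Let $g_e$ be independent standard Gaussians. Then, for every $h>0$,
\[
\mathsf W_1\Big(\sum_ez_ev_e,\sum_e\sqrt{t_e}\,g_ev_e\Big)\le2h\sqrt D+\frac{b\ell}{h^2}\,e^{a\ell^2/2h^2}\Big(\sum_{e,e'}|\langle v_e,v_{e'}\rangle|^3\Big)^{1/2}.
\]
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:coupling}]
We use the scales
\[
\kappa'=\beta\kappa,\qquad\kappa=c_*t,\qquad t=c_3\eta .
\]
First $\beta$ is chosen small, then the dyadic constant $c_3$, and finally $\eta$.

\smallskip
\emph{Step 1: splitting the entries.}
Let $\mathsf p$ be the law of $q$, and let $t<1/2$. For $y\in\R$ let $\varepsilon_y\in(0,t]$ solve $\varepsilon_y+\varepsilon_y(1-\varepsilon_y)y^2=t$. Draw a \emph{label} $y$ from the probability measure proportional to $(1-\varepsilon_y)^{-1}\mathsf p(dy)$. Keep it with probability $1-\varepsilon_y$, and otherwise replace it by an independent sample $q'$ from $\mathsf p$. The law of the result is a multiple of $\mathsf p$, hence equal to $\mathsf p$. Given $y$, the result has mean $(1-\varepsilon_y)y$ and variance exactly $t$. Thus
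\[
q=q_0+z,\qquad q_0=(1-\varepsilon_y)y,\qquad\E[z\mid y]=0,\qquad\E[z^2\mid y]=t .
\]
Doing this independently for all entries gives $X=X_0+Z$. We set $\hat X=X_0+\sqrt t\,\Gamma$, where the Gaussian matrix $\Gamma$ will be independent of the labels, but not of $Z$. The first two bounds of the lemma hold for any such coupling.

Given $y$, the variable $z$ is a centered sum of a Bernoulli$(\varepsilon_y)$ number of jumps $q'-y$. Let $z'$ be obtained by using a Poisson$(\varepsilon_y)$ number instead, discarding the jumps outside $[-\ell,\ell]$, and recentering. The two counts can be coupled with mean square difference $O(\varepsilon_y^2)$. Moreover $\varepsilon_y(1+y^2)\le2t$, and the law of $y$ is at most $2\mathsf p$. Hence $\E[z'^2\mid y]\le2t$ and
\begin{equation}\label{pois}
\E(z-z')^2\le Ct(t+r_\ell),\qquad r_\ell\to0\text{ as }\ell\to\infty,
\end{equation}
with $r_\ell$ independent of $t$.

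\smallskip
\emph{Step 2: the nearly diagonal part of the noise.}
Divide $\cJ$ into dyadic intervals $I$ of length $\eta$. Let $P_I^0,Q_I^0$ be the projections associated with $X_0$, and let $\tilde P_I$ be the orthogonal projection onto $\Sigma^{1/2}\ran P_I^0$. Then $\tilde P_I\le\tau^{-1}\Sigma^{1/2}P_I^0\Sigma^{1/2}$, so $\sum_I\tilde P_I\le\tau^{-2}$. Since the $Q_I^0$ are mutually orthogonal,
\[
\cK A=\sum_I\tilde P_IAQ_I^0
\]
defines an orthogonal projection on $\R^{M\times N}$. Its entries are $\cK_{i\mu,j\nu}=\sum_I(\tilde P_I)_{ij}(Q_I^0)_{\mu\nu}$.

The matrix $(1-t)^{-1/2}X_0$ satisfies Assumption \ref{A1}. By \eqref{entry}, w.h.p.\ all diagonal entries of the $Q_I^0$ are at most $C\eta$, and their off-diagonal entries are uniformly $o(1)$. Consequently, on an event of high probability determined by the labels,
\begin{equation}\label{frame}
\operatorname{rank}\cK\le C\eta N^2,\qquad\max_e\cK_{ee}\le C\eta,\qquad\sum_{e,e'}|\cK_{ee'}|^3\le C\eta^3N^2 .
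\end{equation}
For the last bound, the pairs with $\mu\ne\nu$ contribute at most $o(1)\sum|\cK_{ee'}|^2=o(N^2)$. For $\mu=\nu$, the matrix $\sum_I(Q_I^0)_{\mu\mu}\tilde P_I$ has norm at most $C\eta$, so the cubes of the absolute values of its entries add up to at most $C\eta^3M$.

Condition on the labels, and assume \eqref{frame}. Apply Lemma \ref{lem:W1} to the $z'_e$, with $v_e$ the image under $\cK$ of the $e$th matrix unit and $h=\epsilon\sqrt\eta$. Note that $\|\cK Z\|_2=N^{-1}|\sum_ez_ev_e|$. In the norm $\|\cdot\|_2$, the resulting distance is at most $C\epsilon\eta+C_{\ell,\epsilon}\eta^{3/2}$.

It remains to replace $z_e'$ by $z_e$, and the Gaussian variances $t_e$ by $t$. We have $(\sqrt{t_e}-\sqrt t)^2\le\E[(z_e-z_e')^2\mid y_e]$. By \eqref{pois} and $\cK_{ee}\le C\eta$, each replacement has mean square error at most $C\eta t(t+r_\ell)$. Now choose $\epsilon$ small, $\ell$ large, and then $\eta$ small. We obtain a coupling of $Z$ with $\cK\Gamma$, given the labels, such that
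\begin{equation}\label{inband}
\limsup_{N\to\infty}\E\min\big(1,\ \eta^{-1}\|\cK(Z-\sqrt t\,\Gamma)\|_2\big)\to0\qquad\text{as }\eta\to0 .
\end{equation}
Where \eqref{frame} fails we use any coupling. We take $(1-\cK)\Gamma$ conditionally independent of $(Z,\cK\Gamma)$ given the labels. Then $\Gamma$ is a Gaussian matrix independent of the labels.

Put $X'=X_0+\cK Z+\sqrt t(1-\cK)\Gamma$. Let $G,G',\hat G,G_0$ be the resolvents associated with $X,X',\hat X,X_0$ at $z=E+\ii\kappa'$. For symmetric matrices with orthonormal eigenpairs $(\alpha_a,u_a)$ and $(\alpha'_b,u'_b)$, the squared Hilbert--Schmidt distance of the resolvents is
\begin{equation}\label{two}
\sum_{a,b}\Big|\frac1{\alpha_a-z}-\frac1{\alpha'_b-z}\Big|^2\langle u_a,u'_b\rangle^2 .
\end{equation}
Integrating in $E$ gives $\kappa'\int_\R\|G'-\hat G\|_2^2\,dE\le C\min(1,\|X'-\hat X\|_2^2/\kappa'^2)$. Since $\kappa'/\eta$ is fixed, \eqref{inband} shows that, for small $\eta$,
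\begin{equation}\label{first}
\limsup_{N\to\infty}\E\,\kappa'\int_\R\|G'-\hat G\|_2^2\,dE\le\beta .
\end{equation}

\smallskip
\emph{Step 3: the rest of the noise.}
Let $\mathcal E=\{E\in\cJ:\operatorname{dist}(E,\eta\mathbb Z)\ge\beta\eta\}$. Fix $E\in\mathcal E$, let $I$ be the interval containing it, and put $\cP=P_I^0\oplus Q_I^0$.

Given the labels and $(1-\cK)\Gamma$, regard $\|G-G'\|_2^2$ as a function of $Z$. Its third derivative in one entry is a bounded sum of normalized traces. Each contains resolvents and three matrices of bounded Hilbert--Schmidt norm, so the derivative is $O(1/N)$, with a constant depending on $\kappa'$. Lindeberg's replacement method therefore allows us to replace $Z$ by $\sqrt t$ times an independent Gaussian matrix, at a cost $O(N^{-1/2})$ in $\E\|G-G'\|_2^2$.

After this replacement, $X$ and $X'$ are distributed as $\hat X$. They are conditionally independent and identically distributed given the labels and $\cK Z$. The Gaussian Poincar\'e inequality gives
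\[
\E\|G-G'\|_2^2\le\frac{2t}N\,\E\sum_B\|\hat G\,\mathcal H(B)\,\hat G\|_2^2+o(1),
\]
where $B$ runs over an orthonormal basis of $\ker\cK$. For such $B$ we have $P_I^0\Sigma^{1/2}BQ_I^0=0$, so that
\[
\Sigma^{1/2}B=(1-P_I^0)\Sigma^{1/2}B+P_I^0\Sigma^{1/2}B(1-Q_I^0).
\]
Insert this decomposition, and in each resulting term extend the sum to an orthonormal basis of all matrices. For such a basis $\sum_B\|A_1BA_2\|_{\HS}^2=\|A_1\|_{\HS}^2\|A_2\|_{\HS}^2$. This gives the bound $Ct\,\E\|\hat G\|_2^2\|\hat G(1-\cP)\|_2^2+o(1)$. Now $\hat G^*\hat G=\im\hat G/\kappa'$, and $\im\tr\hat G\le C$ w.h.p.\ by Lemma \ref{lem:global}. Hence
\begin{equation}\label{poinc}
\kappa'\,\E\|G-G'\|_2^2\le\frac{Ct}{\kappa'}\,\E\im\tr\big(\hat G(1-\cP)\big)+o(1).
\end{equation}

Let $\bar G=\E[\hat G\mid X_0]$. Gaussian integration by parts and Lemma \ref{lem:global} give
\[
(\mathcal H(X_0)-z)\bar G=1+t\cS\bar G+o(1)
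\]
in operator norm, in probability. Here $\cS$ is the deterministic diagonal matrix with blocks $(\lim\tr\hat G_{22})\Sigma$ and $(\lim\tr\Sigma\hat G_{11})I$, where $\hat G_{11},\hat G_{22}$ are the diagonal blocks of $\hat G$. Since $E\in\cJ$, we have $\|\cS\|\le C$. Combining this equation with its transpose yields
\[
\bar G=G_0+G_0\big(t\cS+t^2\cS\bar G\cS\big)G_0+o(1).
\]
The limiting density of the singular values of $X_0$ is bounded on a fixed neighbourhood of $\cJ$, and $E$ is at distance at least $\beta\eta$ from $I^c$. Thus $\|G_0(1-\cP)\|_2^2\le C/(\beta\eta)$ w.h.p. As $\cP$ commutes with $G_0$ and $\|\bar G\|\le1/\kappa'$, we get, w.h.p.,
\[
\im\tr\big(\bar G(1-\cP)\big)\le\Big(\kappa'+Ct+\frac{Ct^2}{\kappa'}\Big)\|G_0(1-\cP)\|_2^2+o(1)\le\frac{Ct^2}{\kappa'\beta\eta}.
\]
So the right side of \eqref{poinc} is at most $Cc_3\beta^{-3}c_*^{-2}+o(1)$. We choose $c_3$ such that $c_3\beta^{-3}c_*^{-2}\le\beta$. Together with \eqref{first} and bounded convergence, this gives
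\begin{equation}\label{res}
\limsup_{N\to\infty}\E\,\kappa'\int_{\mathcal E}\|G-\hat G\|_2^2\,dE\le C\beta .
\end{equation}

\smallskip
\emph{Step 4: spectral projections.}
Discard the eigenvalues of $H$ in $\cJ$ that are within $4\kappa'$ of $\kappa\mathbb Z$ or within $2\beta\eta$ of $\eta\mathbb Z$. W.h.p.\ there are at most $C\beta N$ of them. Let $\alpha\in L$ be a remaining eigenvalue and let $\alpha'\notin L$. Then $[\alpha-\kappa',\alpha+\kappa']\subset\mathcal E$, and for $E$ in this interval $|(\alpha-z)^{-1}-(\alpha'-z)^{-1}|\ge c/\kappa'$. By \eqref{two} and \eqref{res},
\[
\limsup_{N\to\infty}\E\sum_L\big\|\mathbf 1_L(H)\big(1-\mathbf 1_L(\mathcal H(\hat X))\big)\big\|_2^2\le C\beta .
\]
By symmetry the same holds for the intervals $-L$. Since $\mathbf 1_{L\cup-L}(H)=P_L\oplus Q_L$, the lemma follows on taking $C\beta\le\delta/2$.
\end{proof}

\section{Recovery of the signs}\label{sec:signs}

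In this section Assumptions \ref{A1} and \ref{A2} hold and $q$ is not Gaussian. Theorem \ref{thm:clt} will exclude the competitors $X^S$ that are far from $\pm X$. The others are excluded by a Taylor expansion, which must be accurate even when $|S|=1$. None of the estimates depends on the choice of singular value decomposition.

Let $\mathfrak H=L^2([0,1],d\omega/\omega)$, so that $\cC(A)=\|\varphi_A\|_{\mathfrak H}^2$. Put $\chi(\omega)=e^{\omega^2/2}\E e^{\ii\omega q}$. The characteristic function of $\rho q+\sqrt{1-\rho^2}\,g$ is $e^{-\omega^2/2}\chi(\rho\omega)$, so the contrast of this law is
\[
\Lambda(\rho)=\int_0^1e^{-\omega^2}|\chi(\rho\omega)-1|^2\frac{d\omega}\omega=\int_0^{|\rho|}e^{-u^2/\rho^2}|\chi(u)-1|^2\frac{du}u .
\]
The function $\chi$ is not identically $1$ on $[0,1]$, for otherwise $q$ would have Gaussian moments and would be Gaussian. The second formula therefore shows that
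\begin{equation}\label{Lambda}
\Lambda(\rho)<\Lambda(1)=\Lambda(-1)\quad\text{for }|\rho|<1,\qquad\Lambda'(1)>0 .
\end{equation}
By the law of large numbers, $\varphi_X\to e^{-\omega^2/2}(\chi-1)$ in $\mathfrak H$, and $\cC(X)\to\Lambda(1)$, in probability.

\begin{lem}\label{lem:far}
For every $\alpha>0$, w.h.p.\ $\cC(X^S)<\cC(X)$ for all $S$ with $\alpha N\le|S|\le K-\alpha N$.
\end{lem}

\begin{proof}
All errors below tend to zero in probability, uniformly in $S$. The $i$th row $y_i$ of $X^S$ satisfies $|y_i|=|x_i|$, and $\max_i||x_i|-1|\to0$. Put $\rho_i=\langle x_i,y_i\rangle/|x_i|^2\in[-1,1]$. The map $x\mapsto e^{\ii\omega x}-e^{-\omega^2/2}$ is Lipschitz from $\R$ to $\mathfrak H$. So Theorem \ref{thm:clt} and convexity give
\[
\cC(X^S)\le\frac1M\sum_i\Lambda(\rho_i)+o(1).
\]
Suppose that $\cC(X^S)\ge\cC(X)$. By \eqref{Lambda} we have $M^{-1}\sum_i(1-|\rho_i|)=o(1)$. This means that $\|X^S-DX\|_2=o(1)$ for a diagonal matrix $D$ of signs. Let $D_+$ and $D_-$ be the sets on which the signs are positive and negative. Since $X^SX^{S*}=XX^*$,
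\[
o(1)=\|XX^*-DXX^*D\|_2^2=\frac8{N^2}\sum_{i\in D_+,\,j\in D_-}N\langle x_i,x_j\rangle^2 .
\]
Let $A_{ij}=N\langle x_i,x_j\rangle^2-1$ for $i\ne j$, and $A_{ii}=0$. Along a cycle of four distinct indices, the variables $\sqrt N\langle x_i,x_j\rangle$ converge with all moments to independent standard Gaussians. Hence $\E\Tr A^4=o(N^4)$, and $\|A\|=o(N)$. It follows that $|D_+||D_-|=o(N^2)$, so that $\|X^S-X\|_2=o(1)$ or $\|X^S+X\|_2=o(1)$. By Lemma \ref{lem:reg}, the squares of these two norms are at least $c|S|/N$ and $c(K-|S|)/N$. This is impossible in the stated range.
\end{proof}

For small $S$ we must first show that $X\Pi_S$ cannot be concentrated on a few entries.

\begin{lem}\label{lem:spike}
For every $\delta>0$ there is $\alpha>0$ such that w.h.p.\ the following holds. For every $S$ with $|S|\le\alpha N$ and every set $\mathcal A$ of at most $\alpha^2N^2$ positions,
\[
\sum_{e\in\mathcal A}(X\Pi_S)_e^2\le\delta|S| .
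\]
\end{lem}

\begin{proof}
\emph{Step 1: subspaces spanned by sparse vectors.}
Let $\mathcal N$ be an $\alpha$-net of the unit vectors in $\R^N$ with at most $\alpha N$ nonzero coordinates, with $\log|\mathcal N|\le C\alpha\log(1/\alpha)N$. We claim that, given a small $\eta>0$, if $\alpha$ is small then w.h.p.
\begin{equation}\label{sparse}
\Tr P_V\Pi_S\le C\sqrt\eta\,|S|
\end{equation}
for all $S$ and all subspaces $V$ spanned by elements of $\mathcal N$ with $d=\dim V\le|S|\le\alpha N$. Here $P_V$ is the projection onto $V$.

Cover the singular values by $O(1/\eta)$ deterministic intervals $I$ of length $\eta$, with centers $E_I\ge c$. Let $B_I$ be the lower right block of $\eta\im G(E_I+\ii\eta)$. Then $Q_I\le4B_I$. By Lemmas \ref{lem:global} and \ref{lem:reg}, $\|\E B_I\|\le C\eta$ for large $N$. Truncate the $q_e$ at a large level and recenter them, and let $\tilde G$ and $\tilde B_I$ be the resulting matrices. The discarded part of $X$ has arbitrarily small norm, w.h.p.\ and in expectation. So we may assume that $\|B_I-\tilde B_I\|\le\eta$ w.h.p.\ and $\|\E\tilde B_I\|\le C\eta$.

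Let $T$ be deterministic with $\|T\|_{\HS}\le1$, and put $J=\tilde GT\tilde G$. By the resolvent expansion to second order, changing the truncated entry $(i,\mu)$ changes $\Tr T\tilde G$ by at most
\[
C'N^{-1/2}(|J_{i\mu}|+|J_{\mu i}|)+C'N^{-1}(|J_{ii}|+|J_{\mu\mu}|),
\]
where $C'$ depends on $\eta$ and the truncation level. The squares of these bounds add up to $O(1/N)$, deterministically. If the squares of the one-coordinate oscillations of a function of independent variables always add up to at most $v$, then it deviates from its mean by $u$ with probability at most $2e^{-u^2/2v}$; see \cite[Theorem 6.7]{BLM}. Thus
\[
\mathbb P\big(|\Tr T(\tilde B_I-\E\tilde B_I)|>\eta\sqrt d/2\big)\le2e^{-c'Nd},
\]
with $c'>0$ independent of $\alpha$. There are at most $|\mathcal N|^d$ choices of $V$. For each of them, the Hilbert--Schmidt unit ball of operators on $V$ has a $\frac12$-net with at most $5^{d^2}\le5^{\alpha Nd}$ elements. If $\alpha$ is small, a union bound shows that w.h.p.\ $\|P_V(\tilde B_I-\E\tilde B_I)P_V\|_{\HS}\le\eta\sqrt d$ for all $I$ and $V$.

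Let $S_I=\{k\in S:s_k\in I\}$. The positive matrix $P_V\Pi_{S_I}P_V$ has rank at most $|S_I|$ and is dominated by $4P_VB_IP_V$. Its trace is therefore at most $C\eta|S_I|+4\eta\sqrt{|S_I|d}$. Summing over $I$ and using Cauchy--Schwarz proves \eqref{sparse}. The same proof, with the upper left block, applies to the left singular vectors.

\smallskip
\emph{Step 2.}
Let $j=|S|\ge1$ and $\delta<1$. We work with $F=Y\Pi_S/\|Y\|$, whose entries dominate those of $X\Pi_S$ up to a constant. At most $\alpha N$ rows contain more than $\alpha N$ elements of $\mathcal A$. So $\mathcal A=\mathcal A_1\cup\mathcal A_2$, where $\mathcal A_1$ has at most $\alpha N$ elements in each row, and $\mathcal A_2$ has at most $\alpha N$ in each column. By the symmetry of Step 1, it suffices to show that $\sum_{\mathcal A_1}F_e^2\le2\delta j$.

Suppose not. Call a nonzero row of $F$ \emph{concentrated} if at least a fraction $\delta$ of its squared norm lies on $\mathcal A_1$. Since $\|F\|_{\HS}^2\le j$, the concentrated rows have total squared norm greater than $\delta j$. We build a subspace $V$, starting from $\{0\}$.

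As long as $\dim V\le\delta^2j/16$, we have $\|FP_V\|_{\HS}^2\le\delta^2j/16$. So some concentrated row, normalized to a unit vector $w$, satisfies $|P_Vw|\le\sqrt\delta/4$. If $\alpha\le\sqrt\delta/4$, there is $v\in\mathcal N$ with $\langle v,w\rangle\ge3\sqrt\delta/4$. Then $\langle(1-P_V)v,w\rangle\ge\sqrt\delta/2$. Since $w\in\ran\Pi_S$, adding $v$ to $V$ increases $\Tr P_V\Pi_S$ by at least $\delta/4$.

The procedure stops with $\delta^2j/16<\dim V\le j$ and $\Tr P_V\Pi_S\ge\delta^3j/64$. For small $\eta$ this contradicts \eqref{sparse}.
\end{proof}

\begin{lem}\label{lem:quad}
For all $\delta,C_0>0$ there is $\varepsilon\in(0,\delta)$ with the following property. If $\psi:\R\to\mathbb C$ satisfies $|\psi|\le2$ and $\E\psi(q)=0$, then w.h.p.
\[
\Big|\sum_e\psi(q_e)\min(U_e^2,\varepsilon^2)\Big|\le\delta Nj
\]
for all $1\le j\le K$ and all $M\times N$ matrices $U$ of rank at most $j$ with $\|U\|_{\HS}^2\le C_0Nj$.
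\end{lem}

\begin{proof}
For fixed $U$ we have $\sum_e\min(U_e^2,\varepsilon^2)^2\le C_0\varepsilon^2Nj$. By Hoeffding's inequality, the sum exceeds $\delta Nj/2$ in modulus with probability at most $4\exp(-c\delta^2Nj/\varepsilon^2)$. Replacing $U$ by $U'$ changes the sum by at most $C\sqrt{Nj}\,\|U-U'\|_{\HS}$. The admissible matrices have a $c\delta\sqrt{Nj}$-net with at most $(C/\delta)^{CNj}$ elements \cite[Lemma 3.1]{CP}. For small $\varepsilon$ we conclude by a union bound over the net and over $j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:signs}]
By Lemma \ref{lem:far} and the identity $\cC(X^{S^c})=\cC(X^S)$, it suffices to treat $1\le j=|S|\le\alpha N$ for one small $\alpha$. Put $U=\sqrt N\,X\Pi_S$, so that the entries of $\sqrt N\,X^S$ are $q_e-2U_e$. Since $\Pi_S$ is a projection,
\begin{equation}\label{mass}
n_S:=\sum_eU_e^2=\sum_eq_eU_e,\qquad cNj\le n_S\le C_0Nj,
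\end{equation}
where the bounds hold w.h.p.\ for all $S$, by Lemma \ref{lem:reg}.

Fix $\delta>0$, and take $\varepsilon$ from Lemma \ref{lem:quad}. At most $C_0\alpha N^2/\varepsilon^2$ positions have $|U_e|>\varepsilon$. If $\alpha\le\delta$ is small enough, Lemma \ref{lem:spike} shows that w.h.p., for all our $S$,
\begin{equation}\label{tail}
\sum_eU_e^2\,\mathbf 1(|U_e|>\varepsilon)\le\delta Nj .
\end{equation}
Let $\mathbf 1$ denote a vector of ones. By the delocalization in Lemma \ref{lem:reg}, w.h.p.
\begin{equation}\label{mean}
\Big|\sum_eU_e\Big|=\sqrt N\,\Big|\sum_{k\in S}s_k\langle\Sigma^{-1/2}\mathbf 1,\xi_k\rangle\langle\mathbf 1,\zeta_k\rangle\Big|\le CN^{5/6}j .
\end{equation}
We work on the event where \eqref{mass}--\eqref{mean} hold.

For $\omega\in(0,1]$ let $h(x)=e^{\ii\omega x}$. By Taylor's formula,
\[
h(q_e-2U_e)-h(q_e)=-2h'(q_e)U_e+2h''(q_e)\min(U_e^2,\varepsilon^2)+O\Big(\omega^2U_e^2\big(\varepsilon+\mathbf 1(|U_e|>\varepsilon)\big)\Big).
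\]
Write
\[
h'(x)=\E h'(q)+x\,\E qh'(q)+\omega\phi_\omega(x),\qquad h''(x)=\E h''(q)+\omega^2\psi_\omega(x).
\]
Then $\phi_\omega(q)$ is centered and uncorrelated with $q$, with $|\phi_\omega(x)|\le2+|x|$. Also $\psi_\omega(q)$ is centered, with $|\psi_\omega|\le2$. With $\Phi_\omega=N^{-1/2}(\phi_\omega(q_e))$ we have
\[
\Big|\sum_e\phi_\omega(q_e)U_e\Big|\le Nj\max_k|\langle\Phi_\omega\zeta_k,X\zeta_k\rangle| .
\]
Note also that $\E[qh'(q)-h''(q)]=\omega e^{-\omega^2/2}\chi'(\omega)$. Summing the expansion over $e$ and using \eqref{mass}--\eqref{mean}, we obtain
\begin{equation}\label{expand}
\varphi_{X^S}(\omega)-\varphi_X(\omega)=-\frac{2n_S}{MN}\Big(\omega e^{-\omega^2/2}\chi'(\omega)+r_S(\omega)\Big),
\qquad\sup_S|r_S(\omega)|\le C\omega(\delta+\Delta_\omega).
\end{equation}
Here $\Delta_\omega$ is the sum of $\max_k|\langle\Phi_\omega\zeta_k,X\zeta_k\rangle|$ and the amount by which
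\[
\sup_S\frac1{Nj}\Big|\sum_e\psi_\omega(q_e)\min(U_e^2,\varepsilon^2)\Big|
\]
exceeds $\delta$, if it does.

For each $\omega$, Lemma \ref{lem:eth} (applied to real and imaginary parts) and Lemma \ref{lem:quad} show that $\Delta_\omega\to0$ in probability. On our event $\Delta_\omega\le\|\Phi_\omega\|\|X\|+2C_0$, and this bound has a fourth moment bounded uniformly in $\omega$ and $N$. By dominated convergence, $\int_0^1\Delta_\omega^2\,d\omega\to0$ in probability. Therefore $\sup_S\|r_S\|_{\mathfrak H}\le C\delta$ w.h.p.

Finally, the first formula for $\Lambda$ gives
\[
\Lambda'(1)=2\re\big\langle e^{-\omega^2/2}(\chi-1),\ \omega e^{-\omega^2/2}\chi'\big\rangle_{\mathfrak H}.
\]
Expand $\|\varphi_{X^S}\|_{\mathfrak H}^2$ by means of \eqref{expand}, and use $n_S/MN\le C\delta$ and the convergence of $\varphi_X$. We find that w.h.p., for all $S$ with $1\le|S|\le\alpha N$,
\[
\cC(X^S)-\cC(X)=-\frac{2n_S}{MN}\big(\Lambda'(1)+O(\delta)\big).
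\]
The implied constant does not depend on $\delta$. By \eqref{Lambda}, the right side is negative when $\delta$ is small.
\end{proof}

\appendix
\section{Proof of Lemma \ref{lem:W1}}\label{app}

Gaussian smoothing and Hermite expansions are used for normal approximation in Wasserstein distance in \cite{Zhai,Bon}. The version below keeps track of the inner products of the $v_e$, which is what makes \eqref{frame} useful.

\begin{proof}[Proof of Lemma \ref{lem:W1}]
Let $F$ be $1$-Lipschitz on $\R^D$, let $\mathbf g$ be a standard Gaussian vector, and put $F_h(x)=\E F(x+h\mathbf g)$. Then $|F-F_h|\le h\sqrt D$, which accounts for the first term of the bound.

Let $\nu_e$ be the L\'evy measure of $z_e$. For $\vartheta\in[0,1]$ let $V_\vartheta=\sum_ez_e^\vartheta v_e$, where the $z_e^\vartheta$ are independent, centered and infinitely divisible, with L\'evy measure $\vartheta\nu_e$ and Gaussian variance $(1-\vartheta)t_e$. Then $V_0$ and $V_1$ are the two vectors to be compared, and
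\[
\frac d{d\vartheta}\E F_h(V_\vartheta)=\E\sum_e\int\Big(F_h(V_\vartheta+yv_e)-F_h(V_\vartheta)-y\,\partial_{v_e}F_h(V_\vartheta)-\frac{y^2}2\partial_{v_e}^2F_h(V_\vartheta)\Big)\nu_e(dy).
\]
Moving the shifts and the derivatives onto the Gaussian density, we can write this as $\E[F(V_\vartheta+h\mathbf g)\Psi]$, where
\[
\Psi=\sum_e\int\mathsf e(yv_e/h)\,\nu_e(dy),\qquad
\mathsf e(v)=e^{\langle v,\mathbf g\rangle-|v|^2/2}-1-\langle v,\mathbf g\rangle-\tfrac12\big(\langle v,\mathbf g\rangle^2-|v|^2\big).
\]
By the orthogonality of Hermite polynomials, $\E\,\mathsf e(v)=0$ and $\E\,\mathsf e(v)\mathsf e(v')=\sum_{n\ge3}\langle v,v'\rangle^n/n!$. The last sum is at most $|\langle v,v'\rangle|^3e^{|v||v'|}$ in modulus. Since $\int|y|^3\nu_e(dy)\le b\ell$,
\[
\E\Psi^2\le h^{-6}b^2\ell^2e^{a\ell^2/h^2}\sum_{e,e'}|\langle v_e,v_{e'}\rangle|^3 .
\]
Given $V_\vartheta$, the variance of $F(V_\vartheta+h\mathbf g)$ is at most $h^2$, by the Gaussian Poincar\'e inequality. As $\Psi$ is centered, the derivative in $\vartheta$ is at most $h(\E\Psi^2)^{1/2}$ in modulus. Integrating in $\vartheta$ and taking the supremum over $F$ proves the lemma.
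\end{proof}

\end{document}
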